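\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newtheorem{property}[theorem]{Property}
\Crefname{property}{Property}{Properties}

\newcommand{\T}{\mathcal{T}}
\newcommand{\TEl}{\mathcal{T}^{\mathsf{El}}}
\newcommand{\MLTT}{\mathrm{MLTT}}
\newcommand{\univ}{\mathsf{U}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\bool}{\mathbb{B}}
\newcommand{\Empty}{\mathsf{Empty}}
\newcommand{\srt}{\mathsf{S}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\El}{\mathsf{El}}
\newcommand{\suc}{\operatorname{\mathsf{suc}}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\absurd}{\mathsf{absurd}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Nat}{\mathrm{Nat}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Ag}{\mathrm{Agree}}
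\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Word}{\mathrm{Word}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\child}{\mathsf{child}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\iter}{\mathsf{iter}}
\newcommand{\tl}{\mathsf{tl}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\tm}{\mathrm{tm}}
\newcommand{\step}{\mathrel{\triangleright}}
\newcommand{\pk}[1]{\langle #1 \rangle}

\title{What does it take to tell 0 from 1?}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\subtitle{The logical strength of no-confusion under algebraic laws}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Type theory}
\keywords{Dependent types, conversion, no-confusion, Mal'cev operations, incompleteness}

\begin{document}
\maketitle

\begin{abstract}
No-confusion, the fact that distinct constructors are never convertible, is needed to justify the
negative answers of a conversion checker. Unlike normalisation, it is regarded as logically weak,
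so that a proof assistant can hope to prove it about itself. We show that very mild equations
change this. Extend Martin-Löf type theory with one universe by the laws $(x+y)-y \equiv x$ and
$(x+y)-x \equiv y$, or by the $\eta$-law for Booleans. No-confusion still holds in every context,
but over primitive recursive arithmetic it is now equivalent to logical consistency. In
particular, the theory cannot prove that its own $0$ and $1$ are not convertible. The cause is a
definitional Mal'cev operation, which lets conversion simulate all the proofs of the theory.
For finite idempotent algebraic theories imposed on a new sort, we obtain a dichotomy: the type
theory proves that conversion does not collapse this sort exactly when the laws have a monotone
model on the two-element chain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subparagraph{Certification without normalisation}
Normalisation of a type theory typically implies its consistency, and so cannot be proven in that
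theory. Lennon-Bertrand~\cite{LB25} asked how much of a kernel can be certified regardless. He
splits the correctness of a conversion checker into termination, \emph{positive soundness}
(a positive answer is correct) and \emph{negative soundness} (a negative answer is correct), and
shows that both soundness properties follow from injectivity and no-confusion of the constructors
and eliminators.

The interest of this analysis is that such properties are expected to be logically cheap.
No-confusion gives \emph{equational} consistency, meaning that some equation is underivable. This
looks far weaker than \emph{logical} consistency, meaning that the empty type has no closed term.
For the usual $\beta$-rules and the $\eta$-rules of functions and pairs, the expectation is
confirmed. Following Coquand and Huber~\cite{CH19}, Carneiro \textit{et al.}~\cite{CCF26} prove
injectivity and no-confusion of type constructors by domain theory, in a weak ambient logic, even
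for logically inconsistent systems.

\subparagraph{Algebraic laws in conversion}
Users often want more from conversion: arithmetic identities~\cite{Strub10}, their own rewrite
rules~\cite{CTW21}, or $\eta$-laws for sums~\cite{ADHS01}. Two small examples will guide us. The
first consists of the \emph{cancellation laws}
\begin{equation}
  (x+y)-y \equiv x \qquad\qquad (x+y)-x \equiv y
  \label{eq:cancel}
\end{equation}
for addition and truncated subtraction on $\nat$. The second is the $\eta$-law for Booleans.
Neither brings equality reflection, and we will see that both preserve no-confusion in all
contexts, including inconsistent ones.

Both examples provide a \emph{Mal'cev operation}, that is, a term $m$ with $m\,x\,y\,y \equiv x$
and $m\,x\,x\,y \equiv y$. We can take $m\,x\,y\,z$ to be $(x+z)-y$ in the first case, and the
exclusive or of $x$, $y$ and $z$ in the second. Such laws are known to be incompatible with fixed
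point operators~\cite{HP90,Selinger03}, so domain models do not apply. This only excludes one
method, though. For instance, the simply typed $\lambda$-calculus over a group has the same
incompatibility, yet finite models prove it equationally consistent in a weak meta-theory.

We show that for type theory \emph{every} weak method is excluded. Given a Mal'cev operation on a
small type $M$, a closed proof of the empty type can be turned, primitive recursively, into a
derivation of $x \equiv y : M$ for distinct variables $x$ and $y$.

\subparagraph{Proofs as conversions}
Conversion has no hypotheses, no implication and no induction rule. We recover them in turn.
With a Mal'cev operation, any deduction of $v \equiv v'$ from a hypothesis $u \equiv u'$ can be
compressed into one \emph{term} $H$ such that $v \equiv H\,u$ and $H\,u' \equiv v'$. Since $H$ is a
term, it can be passed to a function, and this gives implication. It can also be iterated by the
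eliminator of $\nat$. We use this to reduce induction for an arbitrary formula to induction for
one fixed family of small formulas. The numbers satisfying the latter form a small predicate,
along which full induction holds. As this predicate is small, it can be stored in the universe,
and we can interpret the whole type theory without an extra universe.

\begin{figure}
  \centering
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{p{0.37\textwidth} p{0.21\textwidth} p{0.31\textwidth}}
    Laws added to conversion & Property & Logical strength \\
    \hline
    Monoids, semirings or lattices, on a new sort
      & Non-triviality & Provable in Peano arithmetic \\
    Groups, rings or Boolean algebras, on a new sort
      & Non-triviality & Implies consistency \\
    Cancellation on $\nat$, or $\eta$ for Booleans
      & No-confusion & Equivalent to consistency
  \end{tabular}
  \caption{Some instances of our results. Non-triviality says that two distinct variables of the
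  new sort are not convertible. Consistency is the logical consistency of the extended theory, and
  the last two rows hold over primitive recursive arithmetic.}
  \label{fig:summary}
\end{figure}

\subparagraph{Summary of results}
We work with Martin-Löf type theory (MLTT) with one universe, and the extensions of it described in
\cref{def:extension}. \Cref{fig:summary} gives instances of the results. The paper proceeds as
follows.
\begin{itemize}
  \item \Cref{sec:declarative} defines the systems and the properties we compare.
  \item \Cref{sec:logic} builds a logic with induction inside conversion. It only needs a
    \emph{permutable} type, a weakening of having a Mal'cev operation.
  \item \Cref{sec:translation} proves the main theorem: over primitive recursive arithmetic (PRA),
    non-triviality of a permutable type implies logical consistency (\cref{thm:main}). The universe
    may be predicative or impredicative.
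  \item \Cref{sec:strength} determines the exact strength of no-confusion in our two examples
    (\cref{thm:equiv}), and deduces that these theories cannot certify negative soundness of any
    checker that tells $0$ from $1$ (\cref{cor:godel}). It then proves the dichotomy for finite
    idempotent theories (\cref{thm:dichotomy}), and shows that Gödel's system T with a Mal'cev
    operation and no induction rule is equiconsistent with Peano arithmetic (\cref{thm:simple}).
  \item \Cref{sec:conclusion} discusses related and future work.
\end{itemize}
The proofs have not been mechanised. One syntactic lemma is proven in the appendix.

\section{The declarative systems and their properties}
\label{sec:declarative}

\subsection{Definitions}

\subparagraph{The base theory}
By MLTT we mean the declarative system of~\cite{LB25}, together with a type $\bool$ of Booleans.
Conversion $\equiv$ is a typed judgment. There are $\Pi$ and $\Sigma$-types with their $\beta$ and
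$\eta$-rules, the inductive types $\Empty$, $\bool$, $\nat$ and $\Id(A,a,b)$, and a Russell-style
universe $\univ$ closed under these formers. A type is \emph{small} if it is a term of $\univ$.
We write $t.i$ for the $i$-th component of a tuple.

The eliminators $\absurd$, $\ite$, $\rec$ and $\J$ are dependent, and their motives are arbitrary
types. They compute as usual:
\begin{gather*}
  \ite(\true;t;u) \equiv t \qquad \ite(\false;t;u) \equiv u \qquad \J(\refl;t) \equiv t \\
  \rec(0;t;x.y.u) \equiv t \qquad \rec(\suc n;t;x.y.u) \equiv u[n,\rec(n;t;x.y.u)].
\end{gather*}
Here $\J(e;t) : P[b,e]$ when $e : \Id(A,a,b)$, the motive $P$ is a type over
$x : A, y : \Id(A,a,x)$, and $t : P[a,\refl]$. When $P$ does not depend on $y$ we call this
transport, and write it $\tr(e,t)$.

We leave annotations (domains, motives, and the two endpoints in $\J$) implicit. We take the rules
to have premises stating that all the types and annotations they mention are well-formed, and the
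congruence rules to cover annotations. Weakening, substitution, context conversion and validity
(the components of a derivable judgment are well-formed) then hold by routine inductions, which
do not involve injectivity. We use them silently.

\subparagraph{Extensions}
\emph{Simple types} are built with $\to$ and $\times$ from $\nat$, $\bool$ and the sort $\srt$
below, if present. \emph{Simple terms} are those of the corresponding simply typed
$\lambda$-calculus, with pairs, the constructors and eliminators of $\nat$ and $\bool$, and the
operations of $\srt$.

\begin{definition}[Extension]
  \label{def:extension}
  An \emph{extension} $\T$ of MLTT adds to it any combination of:
  \begin{itemize}
    \item a \emph{new sort}, which is a constant $\srt : \univ$ with finitely many operations
      $f : \srt \to \dots \to \srt$;
    \item finitely many \emph{axioms} $t \equiv u : A$, where $t$ and $u$ are closed simple terms
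      of type $A$;
    \item the \emph{$\eta$-law for Booleans}, on the left below;
    \item \emph{impredicativity} of $\univ$, on the right below, with the matching congruence rule.
  \end{itemize}
  \[
    \frac{\Gamma, x : \bool \vdash t : P \qquad \Gamma \vdash b : \bool}
      {\Gamma \vdash t[b] \equiv \ite(b;t[\true];t[\false]) : P[b]}
    \qquad\qquad
    \frac{\Gamma \vdash A \qquad \Gamma, x : A \vdash B : \univ}
      {\Gamma \vdash \Pi x : A. B : \univ}
  \]
\end{definition}

An axiom with free variables, as in \eqref{eq:cancel}, stands for its $\lambda$-closure. If $E$ is
a finite single-sorted algebraic theory, $\MLTT[E]$ is the extension with just a new sort, the
operations of $E$, and the equations of $E$ as axioms.

\begin{definition}[Permutable type]
  \label{def:permutable}
  A closed small type $M$ is \emph{permutable} in $\T$ if, for some $k \geq 1$, there are closed
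  terms $p_1,\dots,p_k : M \to M \to M \to M$ such that, for variables $x,y : M$,
  \[
    x \equiv p_1\,x\,y\,y \qquad\quad
    p_i\,x\,x\,y \equiv p_{i+1}\,x\,y\,y \quad (1 \leq i < k) \qquad\quad
    p_k\,x\,x\,y \equiv y.
  \]
\end{definition}

These are the identities of Hagemann and Mitschke~\cite{HM73}. For $k = 1$ they describe a Mal'cev
operation, and this case is enough for a first reading. Thus $\nat$ is permutable under the
cancellation laws. So is $\bool$ under its $\eta$-law, which proves any valid Boolean identity by
cases on the variables. So is $\srt$ when $E$ contains the group laws, by
$p_1\,x\,y\,z := x y^{-1} z$.

\subsection{Meta-theory}

We compare three properties of an extension $\T$.

\begin{property}[Logical consistency]
  There is no closed term of type $\Empty$.
\end{property}

\begin{property}[Non-triviality of $M$]
  The judgment $x : M, y : M \vdash x \equiv y : M$ is not derivable.
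\end{property}

\begin{property}[No-confusion]
  \label{prop:noconf}
  In every context, two types headed by different formers among $\univ$, $\Pi$, $\Sigma$, $\nat$,
  $\bool$, $\Empty$ and $\Id$ are not convertible. Neither are $0$ and $\suc t$ at type $\nat$, nor
  $\true$ and $\false$ at type $\bool$.
\end{property}

Unlike the corresponding properties in~\cite{LB25}, \Cref{prop:noconf} does not mention neutrals.
That notion would have to be adapted to each extension, and omitting it only strengthens our
lower bounds.

After coding derivations as numbers, all three properties are $\Pi^0_1$ sentences of arithmetic.
A result marked (PRA) is provable in PRA for each fixed $\T$. The proofs of these results consist
of explicit transformations of derivations, defined by structural recursion, and never normalise
a term. Since $\T$ interprets Heyting arithmetic (HA) by propositions-as-types, we can also ask
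whether $\T$ proves a given arithmetical sentence.

\section{A logic inside conversion}
\label{sec:logic}

Fix an extension $\T$ and a permutable type $M$, with its terms $p_1,\dots,p_k$. In this section
all contexts start with a variable $z : \Empty$, so that every type is inhabited by $\absurd(z)$.
Call a type \emph{algebraic} if it is $M$ or of the form $C \to M$. The $p_i$ extend pointwise to
$C \to M$, where by $\eta$ they satisfy the same identities.

\subsection{Hypothetical equations}

A \emph{hypothesis} in a context $\Delta$ is a pair $(u,u')$ of terms of the same type $A_0$. Given
terms $v,v' : A$, we write $v \step v'$ if there is a term $H : A_0 \to A$ with $v \equiv H\,u$ and
$H\,u' \equiv v'$. We write $\approx$ for the $k$-fold composite of $\step$. Thus $v \approx v'$ when
there are $H_1,\dots,H_k : A_0 \to A$ with
\begin{equation}
  v \equiv H_1\,u \qquad\quad
  H_i\,u' \equiv H_{i+1}\,u \quad (1 \leq i < k) \qquad\quad
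  H_k\,u' \equiv v'.
  \label{eq:chain}
\end{equation}
We call $H_1,\dots,H_k$ a \emph{chain for $(u,u')$ from $v$ to $v'$}. We keep the same hypothesis,
and the same notation, in extensions of $\Delta$. The next lemma says that $\approx$ supports
equational reasoning, although the length of chains stays fixed.

\begin{lemma}[Hypothetical reasoning]
  \label{lem:approx}
  The relation $\approx$ is invariant under conversion and weakening. Moreover:
  \begin{enumerate}
    \item it contains conversion and the pair $(u,u')$, and it is conversion if $u \equiv u'$;
    \item if $F : A_1 \to \dots \to A_n \to A$ and $v_j \approx v'_j$ for all $j$, then
      $F\,\vec v \approx F\,\vec v\,'$;
    \item if $v \approx v'$ in $\Delta, x : B$, then in $\Delta$ we have
      $\lambda x.v \approx \lambda x.v'$, and $v[b] \approx v'[b]$ for $b : B$;
    \item at algebraic types, it is symmetric and transitive;
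    \item if $t \approx t'$, and there is a chain for $(t,t')$ from $v$ to $v'$ at an algebraic
      type, then $v \approx v'$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Constant functions show that $\step$ is reflexive, and the identity shows $u \step u'$. If
  $u \equiv u'$ then $H\,u \equiv H\,u'$. This gives item~1. Items 2 and 3 hold for $\step$, using
  the terms $\lambda X. F\,(H_1 X) \cdots (H_n X)$, $\lambda X.\lambda x. H\,X$ and $H[b]$. They
  follow for $\approx$ by treating its $k$ steps one at a time.

  For item 4, suppose $a_0 \step a_1 \step \dots \step a_{k+1}$. Put $b_0 := a_0$ and
  $b_i := p_i\,a_i\,a_i\,a_{i+1}$ for $1 \leq i \leq k$. By \cref{def:permutable} and item 2 for
  $\step$,
  \[ b_{i-1} \equiv p_i\,a_{i-1}\,a_i\,a_i \step p_i\,a_i\,a_i\,a_{i+1} = b_i
    \qquad\text{and}\qquad b_k \equiv a_{k+1}. \]
  So $k+1$ steps can be replaced by $k$ steps, and transitivity follows. If $b \step a$, then
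  \[ a \equiv p_1\,a\,b\,b \step p_1\,a\,a\,b \equiv p_2\,a\,b\,b \step \dots
    \step p_k\,a\,a\,b \equiv b, \]
  so $a \approx b$. Together with transitivity this gives symmetry.

  For item 5, items 2 and 4 give
  $v \equiv H_1\,t \approx H_1\,t' \equiv H_2\,t \approx \dots \approx H_k\,t' \equiv v'$.
\end{proof}

Several equations can be packed into one. For terms $v_j : C_j \to M$, and for a term
$v : C \to M$ where both $v$ and $C$ may depend on $x : A$, define
\begin{align*}
  \pk{v_1,\dots,v_n} &:= \lambda \tau : (C_1 \to M) \to \dots \to (C_n \to M) \to M.\
    \tau\,v_1 \cdots v_n \\
  \pk{v}_{x : A} &:= \lambda \tau : (\Pi x : A.\, C \to M) \to M.\ \tau\,(\lambda x. v).
\end{align*}
Both terms again have a type of the form $C' \to M$.

\begin{lemma}[Packing]
  \label{lem:pack}
  We have $\pk{\vec v} \approx \pk{\vec v\,'}$ if and only if $v_j \approx v'_j$ for all $j$. We have
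  $\pk{v}_{x:A} \approx \pk{v'}_{x:A}$ in $\Delta$ if and only if $v \approx v'$ in $\Delta, x : A$.
\end{lemma}

\begin{proof}
  From right to left, use items 2 and 3 of \cref{lem:approx}. From left to right, use item~2 with
  $v_j \equiv \lambda c.\, \pk{\vec v}\,(\lambda \vec X. X_j\,c)$ and
  $v \equiv \lambda c.\, \pk{v}_{x:A}\,(\lambda X. X\,x\,c)$.
\end{proof}

\subsection{Formulas and entailment}

Much as in Gödel's Dialectica interpretation~\cite{Goedel58}, every formula has a fixed shape.
Ours reads ``there is a witness $w$ such that $l\,w$ and $r\,w$ are equal''.

\begin{definition}[Formulas]
  A \emph{formula} $\varphi$ over $\Gamma$ consists of types $W_\varphi$, $C_\varphi$ and terms
  $l_\varphi, r_\varphi : W_\varphi \to V_\varphi$ in $\Gamma$, where $V_\varphi := C_\varphi \to M$.
  It is \emph{small} if $W_\varphi$ and $C_\varphi$ are. Substitution and conversion of formulas are
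  componentwise.

  Relative to a hypothesis, a term $t : W_\varphi$ \emph{realises} $\varphi$ if
  $l_\varphi\,t \approx r_\varphi\,t$. We write $\Gamma \mid \chi \Vdash \varphi$, or just
  $\chi \Vdash \varphi$, if some term in the context $\Gamma, w : W_\chi$ realises $\varphi$ relative to
  the hypothesis $(l_\chi\,w, r_\chi\,w)$.
\end{definition}

\begin{figure}
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{l@{\qquad}l}
    [a = b] & W := \bool \qquad l\,w := \lambda c : \bool.\, a \qquad
      r\,w := \lambda c : \bool.\, b \qquad (a,b : M) \\[1ex]
    \varphi \wedge \psi & W := W_\varphi \times W_\psi \\
      & l\,w := \pk{l_\varphi\,w.1,\ l_\psi\,w.2} \qquad
        r\,w := \pk{r_\varphi\,w.1,\ r_\psi\,w.2} \\[1ex]
    \forall x : A.\,\varphi & W := \Pi x : A.\, W_\varphi \\
      & l\,w := \pk{l_\varphi\,(w\,x)}_{x : A} \qquad
        r\,w := \pk{r_\varphi\,(w\,x)}_{x : A} \\[1ex]
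    \varphi \Rightarrow \psi
      & W := (W_\varphi \to W_\psi) \times (W_\varphi \to V_\varphi \to V_\psi)^k \\
      & l\,(f,\vec H) := \pk{\pk{l_\psi\,(f\,v),\ H_1\,v\,(r_\varphi\,v),\ \dots,\
          H_k\,v\,(r_\varphi\,v)}}_{v : W_\varphi} \\
      & r\,(f,\vec H) := \pk{\pk{H_1\,v\,(l_\varphi\,v),\ \dots,\ H_k\,v\,(l_\varphi\,v),\
          r_\psi\,(f\,v)}}_{v : W_\varphi}
  \end{array}
  \]
  \[ \top := \forall x : M.\,[x = x] \qquad\qquad
     \bot := \forall x : M.\,\forall y : M.\,[x = y] \]
  \caption{The connectives. In each case $C$ is the common domain of $l\,w$ and $r\,w$.}
  \label{fig:connectives}
\end{figure}

The connectives are given in \cref{fig:connectives}. They commute with substitution and respect
conversion. They preserve smallness, provided that $\forall$ ranges over a small type. When
$\univ$ is impredicative this proviso is unnecessary, since $A$ only occurs as the domain of a
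$\Pi$-type. By \cref{lem:approx,lem:pack}, relative to any hypothesis:
\begin{itemize}
  \item $t$ realises $[a = b]$ exactly when $a \approx b$;
  \item $t$ realises $\varphi \wedge \psi$ exactly when $t.1$ realises $\varphi$ and $t.2$
    realises $\psi$;
  \item $t$ realises $\forall x : A.\,\varphi$ exactly when $t\,x$ realises $\varphi$, for a fresh
    variable $x$;
  \item $(f,\vec H)$ realises $\varphi \Rightarrow \psi$ exactly when, for a fresh variable $v$
    and $1 \leq i < k$,
    \begin{equation}
    \begin{gathered}
      l_\psi\,(f\,v) \approx H_1\,v\,(l_\varphi\,v) \qquad\quad
      H_i\,v\,(r_\varphi\,v) \approx H_{i+1}\,v\,(l_\varphi\,v) \\
      H_k\,v\,(r_\varphi\,v) \approx r_\psi\,(f\,v).
    \end{gathered}
    \label{eq:imp}
    \end{equation}
\end{itemize}

\begin{proposition}[Rules of entailment]
  \label{prop:rules}
  Entailment is reflexive, transitive, invariant under conversion and stable under substitution.
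  Moreover:
  \begin{enumerate}
    \item $\chi \Vdash \top$ and $\bot \Vdash \varphi$;
    \item $\chi \Vdash \varphi \wedge \psi$ if and only if $\chi \Vdash \varphi$ and
      $\chi \Vdash \psi$;
    \item $\Gamma \mid \chi \Vdash \forall x : A.\,\varphi$ if and only if
      $\Gamma, x : A \mid \chi \Vdash \varphi$;
    \item $\chi \Vdash \varphi \Rightarrow \psi$ if and only if $\chi \wedge \varphi \Vdash \psi$;
    \item $\chi \Vdash [a = b]$ defines an equivalence relation on terms of $M$, containing
      conversion;
    \item $\Gamma \mid \top \Vdash \varphi$ if and only if there is $\Gamma \vdash t : W_\varphi$ with
      $l_\varphi\,t \equiv r_\varphi\,t$;
    \item if $\Gamma \vdash t : W_\varphi$ and
      $\Gamma, c : C_\varphi \mid \chi \Vdash [l_\varphi\,t\,c = r_\varphi\,t\,c]$, then
      $\Gamma \mid \chi \Vdash \varphi$.
  \end{enumerate}
\end{proposition}

\begin{proof}
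  Conversion and substitution are immediate, and reflexivity is realised by $w$. For transitivity,
  let $t$ establish $\chi \Vdash \varphi$, and let $t'$, with its variable $v : W_\varphi$,
  establish $\varphi \Vdash \psi$. Substituting $t$ for $v$ gives a chain for
  $(l_\varphi\,t, r_\varphi\,t)$ from $l_\psi\,t'[t]$ to $r_\psi\,t'[t]$. So $t'[t]$ realises $\psi$
  by item~5 of \cref{lem:approx}.

  Every term of $W_\top$ realises $\top$. If $\bot$ is realised, then $x \approx y$ for fresh
  variables $x,y : M$. By substitution, abstraction and $\eta$, any two terms of $V_\varphi$ are
  then related, so $\absurd(z)$ realises $\varphi$. Items 2, 3 and 5 follow from the description of
  realisers above and \cref{lem:approx}. For item 6, the two sides of $\top$ coincide, so
  $\approx$ is conversion, and we can substitute any term for $w$. For item 7, abstract over $c$
  and use $\eta$ to see that $t$ realises $\varphi$.

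  It remains to prove item 4. From left to right, it is enough to show that if $(f,\vec H)$
  realises $\varphi \Rightarrow \psi$ and $t$ realises $\varphi$, then $f\,t$ realises $\psi$.
  Substituting $t$ for $v$ in \eqref{eq:imp} gives
  \[ l_\psi\,(f\,t) \approx H_1\,t\,(l_\varphi\,t) \approx H_1\,t\,(r_\varphi\,t) \approx \dots
     \approx H_k\,t\,(r_\varphi\,t) \approx r_\psi\,(f\,t). \]
  Conversely, assume $\chi \wedge \varphi \Vdash \psi$. In the context
  $\Gamma, w : W_\chi, v : W_\varphi$ we get a term $t : W_\psi$, and a chain $\vec K$ for
  $(\pk{l_\chi\,w, l_\varphi\,v}, \pk{r_\chi\,w, r_\varphi\,v})$ from $l_\psi\,t$ to $r_\psi\,t$. Put
  \[ f := \lambda v.\,t \qquad\qquad H_i := \lambda v.\,\lambda Y.\, K_i\,\pk{l_\chi\,w, Y}. \]
  Relative to the hypothesis $(l_\chi\,w, r_\chi\,w)$, we have
  \[ H_i\,v\,(l_\varphi\,v) \equiv K_i\,\pk{l_\chi\,w, l_\varphi\,v} \qquad\qquad
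     H_i\,v\,(r_\varphi\,v) \approx K_i\,\pk{r_\chi\,w, r_\varphi\,v}. \]
  So the equations \eqref{eq:chain} for $\vec K$ give \eqref{eq:imp}.
\end{proof}

From now on we reason about entailment in ordinary intuitionistic logic.

\subsection{Induction and case analysis}

A variable of type $\nat$ need not satisfy induction in this logic, so we single out the numbers
that do. We cannot do this by quantifying over formulas, as the result would be large. We quantify
over $M$-valued functions on a fixed small family of \emph{positions} instead.

Define $\oplus$ by recursion, so that $0 \oplus x \equiv x$ and
$(\suc j) \oplus x \equiv j \oplus \suc x$. Let $\Word := \nat \to \nat$, with
$\tl\,\sigma := \lambda x.\,\sigma\,(\suc x)$ and
$i :: \sigma := \lambda x.\,\rec(x;i;y.\_.\,\sigma\,y)$. Then $(i :: \sigma)\,0 \equiv i$ and
$\tl\,(i :: \sigma) \equiv \sigma$. For $a,x : \nat$ and $1 \leq i \leq k$, put
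\begin{align*}
  \Pos(a,x) &:= \Sigma j : \nat.\ \Word \times \Id(\nat, a, j \oplus x) \\
  \rt &:= (0, \lambda y.0, \refl) : \Pos(a,a) \\
  \child_i &:= \lambda (j,\sigma,e).\, (\suc j,\ i :: \sigma,\ e) : \Pos(a,\suc x) \to \Pos(a,x).
\end{align*}
A position records a descent from $a$ to $x$, with one of $k$ choices at each step. Its identity
proof allows us to use dependently typed data at $a$ without inspecting $a$.

\begin{lemma}[Observations]
  \label{lem:obs}
  Let $C(x)$ be any type over $x : \nat$, and let $V(x) := C(x) \to M$. Given
  $h_1,\dots,h_k : \Pi x.\,V(x) \to V(\suc x)$, $a : \nat$ and $c : C(a)$, there is a term
  $\obs : \Pi x.\,\Pos(a,x) \to V(x) \to M$ such that
  \[ \obs\;a\;\rt\;X \equiv X\,c \qquad\qquad
     \obs\;x\;(\child_i\,q)\;X \equiv \obs\;(\suc x)\;q\;(h_i\,x\,X). \]
\end{lemma}

\begin{proof}
  By nested case analysis, define $h$ such that $h\,i \equiv h_i$ for the numerals $1 \leq i \leq k$.
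  Define $\iter : \Pi j.\,\Word \to \Pi x.\,V(x) \to V(j \oplus x)$ by recursion on $j$:
  \[ \iter\;0\;\sigma\;x\;X \equiv X \qquad
     \iter\;(\suc j)\;\sigma\;x\;X \equiv \iter\;j\;(\tl\,\sigma)\;(\suc x)\;(h\,(\sigma\,0)\,x\,X). \]
  This is well-typed by the two equations of $\oplus$. Put
  $\obs\;x\;(j,\sigma,e)\;X := \iter\;j\;\sigma\;x\;X\;\tr(e,c)$. Both equations hold by computation.
\end{proof}

\begin{definition}[Inductive numbers]
  For $n : \nat$, the small formula $\Nat(n)$ is
  \begin{align*}
    &\forall a : \nat.\ \forall Q, Q' : \Pi x.\,\Pos(a,x) \to M. \\
    &\qquad \bigl(\Ag(0) \wedge \forall x : \nat.\,(\Ag(x) \Rightarrow \Ag(\suc x))\bigr)
      \Rightarrow \Ag(n),
  \end{align*}
  where $\Ag(x)$ abbreviates $\forall q : \Pos(a,x).\,[Q\,x\,q = Q'\,x\,q]$.
\end{definition}

By pure logic, $\top \Vdash \Nat(0)$ and $\Nat(n) \Vdash \Nat(\suc n)$. The central point is that
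induction along $\Nat$ holds for all formulas, including large ones and those that mention $\Nat$.

\begin{proposition}[Induction]
  \label{prop:induction}
  Let $\chi$ be a formula over $\Gamma$ and $\varphi(x)$ a formula over $\Gamma, x : \nat$. If
  $\chi \Vdash \varphi(0)$ and $\chi \wedge \Nat(x) \wedge \varphi(x) \Vdash \varphi(\suc x)$, then
  $\chi \wedge \Nat(x) \Vdash \varphi(x)$.
\end{proposition}

\begin{proof}
  Replacing $\varphi(x)$ with $\chi \Rightarrow (\Nat(x) \wedge \varphi(x))$, we may assume
  $\top \Vdash \varphi(0)$ and $\varphi(x) \Vdash \varphi(\suc x)$, and must show
  $\Nat(a) \Vdash \varphi(a)$ for a variable $a$.

  By item 6 of \cref{prop:rules}, the first assumption gives a term $w_0 : W_{\varphi(0)}$ at which
  the two sides of $\varphi(0)$ are convertible. The second gives a realiser $f(x,v)$ and a chain
  $\vec H(x,v)$, in the context $\Gamma, x : \nat, v : W_{\varphi(x)}$. Define
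  \begin{gather*}
    w(x) := \rec(x; w_0; y.v.\,f(y,v)) \qquad\qquad h_i := \lambda x.\,H_i(x,w(x)) \\
    L(x) := l_{\varphi(x)}\,w(x) \qquad\qquad R(x) := r_{\varphi(x)}\,w(x).
  \end{gather*}
  Then $L(0) \equiv R(0)$, and the equations of the chain become
  \begin{equation}
    L(\suc x) \equiv h_1\,x\,L(x) \qquad
    h_i\,x\,R(x) \equiv h_{i+1}\,x\,L(x) \qquad
    h_k\,x\,R(x) \equiv R(\suc x).
    \label{eq:step}
  \end{equation}

  Now work in the context $\Gamma, a : \nat, c : C_{\varphi(a)}$. Take $\obs$ from \cref{lem:obs}, and
  put
  \[ Q\,x\,q := \obs\;x\;q\;L(x) \qquad\qquad Q'\,x\,q := \obs\;x\;q\;R(x). \]
  We have $\top \Vdash \Ag(0)$ because $L(0) \equiv R(0)$. For $q : \Pos(a,\suc x)$, apply
  $\obs\;(\suc x)\;q$ to the equations \eqref{eq:step}. By \cref{lem:obs} this gives
  \begin{gather*}
    Q\,(\suc x)\,q \equiv Q\,x\,(\child_1\,q) \qquad\quad
    Q'\,x\,(\child_i\,q) \equiv Q\,x\,(\child_{i+1}\,q) \\
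    Q'\,x\,(\child_k\,q) \equiv Q'\,(\suc x)\,q.
  \end{gather*}
  Instantiating $\Ag(x)$ at the $k$ children of $q$ and using transitivity of equality, we get
  $\Ag(x) \Vdash \Ag(\suc x)$. Hence $\Nat(a) \Vdash \Ag(a)$. At the position $\rt$, this gives
  $\Nat(a) \Vdash [L(a)\,c = R(a)\,c]$. We conclude by item 7 of \cref{prop:rules}, with $t := w(a)$.
\end{proof}

A simpler use of identity proofs gives case analysis. For terms $s, s_1,\dots,s_n$ of a type $D$,
let $\In(s; s_1,\dots,s_n)$ be the formula
\begin{align*}
  &\forall Q, Q' : \Pi x : D.\,\Id(D,s,x) \to M. \\
  &\qquad \Bigl(\textstyle\bigwedge_i \forall e : \Id(D,s,s_i).\,[Q\,s_i\,e = Q'\,s_i\,e]\Bigr)
    \Rightarrow [Q\,s\,\refl = Q'\,s\,\refl].
\end{align*}
It is small when $D$ is, and $\top \Vdash \In(s_i; s_1,\dots,s_n)$ for each $i$.

\begin{lemma}[Case analysis]
  \label{lem:cases}
  Let $\varphi(x)$ be a formula and $w(x) : W_{\varphi(x)}$ a term, both over $\Gamma, x : D$. If
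  $l_{\varphi(s_i)}\,w(s_i) \equiv r_{\varphi(s_i)}\,w(s_i)$ for all $i$, then
  $\In(s; s_1,\dots,s_n) \Vdash \varphi(s)$.
\end{lemma}

\begin{proof}
  In the context $\Gamma, c : C_{\varphi(s)}$, put $Q\,x\,e := l_{\varphi(x)}\,w(x)\,\tr(e,c)$, and
  define $Q'$ likewise with $r$. By assumption $Q\,s_i\,e \equiv Q'\,s_i\,e$. So
  $\In(s;s_1,\dots,s_n)$ entails $[l_{\varphi(s)}\,w(s)\,c = r_{\varphi(s)}\,w(s)\,c]$, and item 7 of
  \cref{prop:rules} applies.
\end{proof}

\section{From proofs to conversions}
\label{sec:translation}

We now interpret each type of $\T$ as a type of $\T$ equipped with a formula, in the manner of the
subset interpretation~\cite{NPS90}. Proofs of entailments will never occur inside translated
terms, so they do not have to satisfy any equation.

\subparagraph{Explicit decoding}
The translation treats types and their codes differently, so we first separate them. The theory
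$\TEl$ is the Tarski-style presentation of $\T$. Its types and terms are distinct syntactic classes.
Each former other than $\univ$ has a \emph{code}, which is a term of $\univ$. Each $t : \univ$ gives
a type $\El(t)$, and there are \emph{decoding equations} such as
\[ \El(\hat\nat) \equiv \nat \qquad\qquad \El(\hat\Pi(a,x.b)) \equiv \Pi x : \El(a).\,\El(b). \]
We call the right-hand side the \emph{decoding} of the code. The following lemma is proven in
\cref{app:tarski}, without using injectivity or no-confusion.

\begin{lemma}[Explicit decoding (PRA)]
  \label{lem:tarski}
  There is a translation of raw expressions that maps derivable judgments of $\T$ to derivable
  judgments of $\TEl$. It preserves the head former of a type and the head constructor of a term of
  $\nat$ or $\bool$, and it is the identity on simple types and terms.
\end{lemma}

\subparagraph{The translation}
A \emph{decorated type} over $\Delta$ is a type $X$ in $\Delta$, with a formula $\varphi(v)$ over
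$\Delta, v : X$. It is small if both are. Small decorated types are represented by terms of
\[ \mathcal{U} := \Sigma X : \univ.\ \Sigma W, C : X \to \univ.\
   (\Pi v.\,W\,v \to C\,v \to M) \times (\Pi v.\,W\,v \to C\,v \to M). \]
Indeed, a small $(X,\varphi)$ gives a term
$\ulcorner X,\varphi \urcorner := (X, \lambda v.W_\varphi, \lambda v.C_\varphi, \lambda v.l_\varphi,
\lambda v.r_\varphi)$ of $\mathcal{U}$. Conversely, $t : \mathcal{U}$ gives the small type $t.1$ and
the small formula $(t.2\,v,\ t.3\,v,\ t.4\,v,\ t.5\,v)$. For $t = \ulcorner X,\varphi \urcorner$,
these are convertible to $X$ and $\varphi$.

\begin{figure}
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{l@{\qquad}l@{\qquad}l}
    A & |A| & A^*(v) \\
    \hline
    \univ & \mathcal{U} & \top \\
    \El(t) & t^\circ.1 & (t^\circ.2\,v,\ t^\circ.3\,v,\ t^\circ.4\,v,\ t^\circ.5\,v) \\
    \Pi x : A.B & \Pi x : |A|.|B| & \forall x : |A|.\,(A^*(x) \Rightarrow B^*(v\,x)) \\
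    \Sigma x : A.B & \Sigma x : |A|.|B| & A^*(v.1) \wedge B^*[v.1/x](v.2) \\
    \nat & \nat & \Nat(v) \\
    \bool & \bool & \In(v;\true,\false) \\
    \Empty & \Empty & \bot \\
    \srt & \srt & \top \\
    \Id(A,a,b) & \Id(|A|,a^\circ,b^\circ) & \In((b^\circ,v);(a^\circ,\refl))
  \end{array}
  \]
  \caption{Translation of types. In the last row, $\In$ is taken at the type
  $\Sigma x : |A|.\,\Id(|A|,a^\circ,x)$.}
  \label{fig:translation}
\end{figure}

\Cref{fig:translation} maps each type $A$ of $\TEl$ to a decorated type $(|A|,A^*)$ of $\T$.
Simultaneously, we map each term $t$ to a term $t^\circ$. A code whose decoding is $A$ is sent to
$\ulcorner |A|, A^* \urcorner$, which only refers to the translations of the arguments of that code.
On all other terms the translation is homomorphic, and replaces each annotation $A$ by $|A|$. It
commutes with substitution. For $\Gamma = x_1 : A_1, \dots, x_n : A_n$, put
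\[ \Gamma^\circ := z : \Empty,\ x_1 : |A_1|, \dots, x_n : |A_n| \qquad\quad
   \Gamma^* := \top \wedge A_1^*(x_1) \wedge \dots \wedge A_n^*(x_n). \]

\begin{lemma}[Preservation of typing and conversion]
  \label{lem:carrier}
  Well-formed types of $\TEl$ in $\Gamma$ are mapped to decorated types over $\Gamma^\circ$, and
  convertible types to convertible decorated types. If $\Gamma \vdash t : A$ then
  $\Gamma^\circ \vdash t^\circ : |A|$, and if $\Gamma \vdash t \equiv u : A$ then
  $\Gamma^\circ \vdash t^\circ \equiv u^\circ : |A|$.
\end{lemma}

\begin{proof}
  By induction on derivations. Each row of \cref{fig:translation} preserves well-formedness and
  conversion. This handles the formation and congruence rules for types. The rows other than the
  first also preserve smallness, and conversion at $\univ$ of the type components. This handles the
  typing and congruence rules for codes. Decoding equations hold by the remark on
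  $\ulcorner X,\varphi \urcorner$ above. Axioms are mapped to themselves, as simple types and terms
  are unchanged. Every other rule, including $\eta$ for Booleans, is mapped to an instance of itself.

  When $\univ$ is impredicative, we add to the induction hypothesis that all formulas $A^*$ are
  small, and that the conversions between their type components hold at $\univ$. This is preserved
  because $\forall$ now preserves smallness for every domain. It makes the translation of an
  impredicative product small.
\end{proof}

\begin{lemma}[Fundamental lemma]
  \label{lem:fundamental}
  If $\Gamma \vdash t : A$ in $\TEl$, then $\Gamma^\circ \mid \Gamma^* \Vdash A^*(t^\circ)$.
\end{lemma}

\begin{proof}
  By induction on the typing derivation, using \cref{prop:rules} throughout.
  \begin{description}
    \item[Variables, conversion and constants.] A variable is handled by a conjunct of $\Gamma^*$,
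      and the conversion rule by \cref{lem:carrier}. For a code the goal is $\top$. For an operation
      of $\srt$, it is $\top$ under some quantifiers and implications.
    \item[Functions and pairs.] These follow from the rules for $\forall$, $\Rightarrow$ and $\wedge$,
      up to $\beta$-conversion.
    \item[Empty type.] For $\absurd(e)$, the induction hypothesis gives $\Gamma^* \Vdash \bot$.
    \item[Constructors.] For $0$ and $\suc$, use the closure properties of $\Nat$. For $\true$,
      $\false$ and $\refl$, use $\top \Vdash \In(s_i;s_1,\dots,s_n)$.
    \item[Recursion.] For $\rec(n;t;x.y.u)$ with motive $P$, let
      $\rho(x) := \rec(x;t^\circ;x.y.u^\circ)$ and $\varphi(x) := P^*(\rho(x))$. The hypothesis for $t$
      gives $\Gamma^* \Vdash \varphi(0)$. Substituting $\rho(x)$ for $y$ in the hypothesis for $u$ gives
      $\Gamma^* \wedge \Nat(x) \wedge \varphi(x) \Vdash \varphi(\suc x)$. The hypothesis for $n$ is
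      $\Gamma^* \Vdash \Nat(n^\circ)$. So $\Gamma^* \Vdash \varphi(n^\circ)$ by \cref{prop:induction}.
    \item[Conditional.] For $\ite(b;t;u)$ with motive $P$, let
      $\varphi(x) := \Gamma^* \Rightarrow P^*(\ite(x;t^\circ;u^\circ))$. The hypotheses for $t$ and $u$
      give $\top \Vdash \varphi(\true)$ and $\top \Vdash \varphi(\false)$. Item 6 of \cref{prop:rules}
      provides corresponding terms $w_1$ and $w_2$. By \cref{lem:cases} with
      $w(x) := \ite(x;w_1;w_2)$, we get $\bool^*(b^\circ) \Vdash \varphi(b^\circ)$. We conclude by the
      hypothesis for $b$.
    \item[Identity elimination.] For $\J(e;t)$ with $e : \Id(A,a,b)$ and motive $P$ over $x$ and $y$,
      let $\psi(x,y) := \Gamma^* \Rightarrow P^*(\J(y;t^\circ))$. The hypothesis for $t$ gives
      $\top \Vdash \psi(a^\circ,\refl)$, and so a term $w_0$ as before. Apply \cref{lem:cases} at the
      type $\Sigma x : |A|.\,\Id(|A|,a^\circ,x)$, with $\varphi(s) := \psi(s.1,s.2)$ and
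      $w(s) := \J(s.2;w_0)$. It gives $\Id(A,a,b)^*(e^\circ) \Vdash \psi(b^\circ,e^\circ)$. We conclude by
      the hypothesis for $e$. \qedhere
  \end{description}
\end{proof}

\begin{theorem}[Non-triviality implies consistency (PRA)]
  \label{thm:main}
  Let $\T$ be an extension of MLTT and $M$ a permutable type of $\T$. If $M$ is non-trivial, then
  $\T$ is logically consistent.
\end{theorem}

\begin{proof}
  Suppose $\vdash e : \Empty$. By \cref{lem:tarski,lem:fundamental}, we have
  $z : \Empty \mid \top \Vdash \bot$. By items 3 and 6 of \cref{prop:rules}, this gives
  $z : \Empty, x : M, y : M \vdash x \equiv y : M$. Substituting $e$ for $z$ shows that $M$ is trivial.
\end{proof}

No truth predicate is hidden in this argument. An entailment is established by $k+1$ terms and
finitely many derivations of $\T$. Each step above computes such data from the data for its premises,
using the structural lemmas and the rules of $\T$. This is why the proof goes through in PRA.

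\section{The strength of no-confusion}
\label{sec:strength}

\subsection{Equivalence with consistency}

For the converse implication, the difficulty is that no-confusion also speaks about inconsistent
contexts. We remove them by making every type inhabited, as in the exceptional
translation~\cite{PT18}, except that we leave $\nat$ and $\bool$ unchanged to preserve the added laws.

\begin{proposition}[Consistency implies no-confusion (PRA)]
  \label{prop:pointed}
  Let $\T$ be an extension of MLTT without a new sort. If $\T$ is logically consistent, then it
  satisfies no-confusion.
\end{proposition}

\begin{proof}
  We give a second translation from $\TEl$ to $\T$. It maps a type $A$ to a type $\|A\|$, a
  \emph{default} $d_A : \|A\|$ and a \emph{tag} in $\nat$. It maps a term $t$ to a term $t^\bullet$.
  \[
  \renewcommand{\arraystretch}{1.2}
  \begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
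    A & \|A\| & d_A & \text{tag} \\
    \hline
    \univ & \Sigma X : \univ.\,X \times \nat & (\nat,0,0) & 0 \\
    \El(t) & t^\bullet.1 & t^\bullet.2 & t^\bullet.3 \\
    \Pi x : A.B & \Pi x : \|A\|.\|B\| & \lambda x.\,d_B & 1 \\
    \Sigma x : A.B & \Sigma x : \|A\|.\|B\| & (d_A, d_B[d_A]) & 2 \\
    \nat & \nat & 0 & 3 \\
    \bool & \bool & \true & 4 \\
    \Empty & \bool & \true & 5 \\
    \Id(A,a,b) & \Sigma v : \bool.\,\Id(\|A\|, a^\bullet, \ite(v;b^\bullet;a^\bullet))
      & (\false,\refl) & 6
  \end{array}
  \]
  A code is sent to the triple associated with its decoding. We send $\refl$ to $(\true,\refl)$, and
  $\absurd(e)$ with motive $P$ to $d_P[e^\bullet]$. For $e : \Id(A,a,b)$, we send $\J(e;t)$ with
  motive $P$ to
  \[ \ite\bigl(e^\bullet.1;\ \lambda q.\,\J(q;t^\bullet);\
     \lambda q.\,d_P[b^\bullet,(\false,q)]\bigr)\ e^\bullet.2. \]
  Here $\ite$ has motive $v.\,\Pi q.\,\|P\|[b^\bullet,(v,q)]$, and the inner $\J$ has motive
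  $x.y.\,\|P\|[x,(\true,y)]$. By $\eta$ for pairs this term has type $\|P\|[b^\bullet,e^\bullet]$, and it
  computes to $t^\bullet$ when $e$ is $\refl$. The remaining cases are homomorphic. This translation
  commutes with substitution and fixes simple types and terms. It preserves all judgments, by the
  same induction as in \cref{lem:carrier}.

  Every translated context has a closed instance, obtained by substituting the defaults from left to
  right. So if two types with different heads are convertible in some context, their tags are
  distinct numerals that are convertible in the empty context. Likewise, $0 \equiv \suc t$ or
  $\true \equiv \false$ in some context yields a closed conversion of the same form. In each case
  $\refl$ inhabits a closed identity type that MLTT refutes by large elimination.
\end{proof}

\begin{theorem}[Exact strength of no-confusion (PRA)]
  \label{thm:equiv}
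  Let $\T$ be an extension of MLTT without a new sort, in which $\nat$ or $\bool$ is permutable. The
  following are equivalent:
  \begin{enumerate}
    \item $\T$ is logically consistent;
    \item $\T$ satisfies no-confusion;
    \item the application $0\;0$ has no type in the empty context;
    \item $\vdash 0 \equiv 1 : \nat$ is not derivable.
  \end{enumerate}
\end{theorem}

\begin{proof}
  \Cref{prop:pointed} shows that 1 implies 2. If $0\;0$ is well-typed, inverting its derivation gives
  a conversion $\nat \equiv \Pi x : A.B$, so 2 implies 3. If $0 \equiv 1$, applying
  $\lambda n.\,\rec(n;\nat;x.y.\,\nat \to \nat)$ gives $\nat \equiv \nat \to \nat$ and hence
  $\vdash 0\;0 : \nat$, so 3 implies 4. Finally, triviality of either $\nat$ or $\bool$ gives
  $0 \equiv 1$, so 4 implies 1 by \cref{thm:main}.
\end{proof}

Item 3 is a minimal form of type safety, which is therefore as strong as consistency too. For
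checkers, viewed as partial recursive functions, we obtain the following.

\begin{corollary}[Negative soundness cannot be self-certified]
  \label{cor:godel}
  Let $\T$ be as in \cref{thm:equiv}, and logically consistent. Then $\T$ satisfies no-confusion but
  does not prove it. Nor does $\T$ prove the negative soundness of any conversion checker for $\T$
  that rejects $0 \equiv 1$, or of any type checker for $\T$ that rejects $\vdash 0\;0 : \nat$.
\end{corollary}

\begin{proof}
  A rejecting run is a true $\Sigma^0_1$ sentence, so it is provable in PRA. With negative soundness
  it implies item 4 of \cref{thm:equiv}, since $0 \equiv 1$ gives $\vdash 0\;0 : \nat$. In each case
  $\T$ would thus prove its own consistency, against Gödel's second incompleteness theorem.
\end{proof}

The corollary applies to MLTT with the cancellation laws, and to MLTT with $\eta$ for Booleans. Both
are consistent, as these laws hold in the set-theoretic model~\cite{Aczel98}.

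\subsection{A dichotomy for algebraic theories}

Which laws have this effect? Let us call $E$ \emph{monotone} if it has a model on $\{0,1\}$ in
which all operations are monotone for $0 \leq 1$. The theories of monoids, semirings and lattices
are monotone. For such theories a domain model is available, and non-triviality stays weak.

\begin{proposition}[Monotone theories]
  \label{prop:monotone}
  If $E$ is a finite monotone algebraic theory, then Peano arithmetic (PA) proves that $\srt$ is
  non-trivial in $\MLTT[E]$.
\end{proposition}

\begin{proof}
  We use a standard presentation of Scott's $D_\infty$ by tokens, see for example~\cite{Krivine93}.
  A \emph{token} is, inductively, a pair $(n,\vec X)$ of a number and a sequence $X_0,X_1,\dots$ of
  finite sets of tokens, almost all empty. Put $(n,\vec X) \leq (n',\vec X')$ if $n = n'$ and, for all
  $i$, each token of $X'_i$ is below some token of $X_i$. For $b = (n,\vec X)$, write $X \mapsto b$
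  for $(n,(X,X_0,X_1,\dots))$. Every token is uniquely of this form.

  Let $D$ be the set of downward closed sets of tokens, ordered by inclusion. The operations
  \[ d \cdot e := \{ b \mid (X \mapsto b) \in d \text{ for some } X \subseteq e \} \qquad
     \Lambda F := \{ X \mapsto b \mid b \in F({\downarrow} X) \} \]
  identify $D$ with its space of continuous endofunctions. Splitting tokens according to the parity
  of $n$ identifies $D$ with $D \times D$. So $D$ validates the untyped $\beta$ and $\eta$-rules for
  functions and pairs. Let the operations of $E$ act pointwise on characteristic functions of sets
  of tokens. As they are monotone, they restrict to continuous operations on $D$, and these satisfy
  the equations of $E$.

  Interpret raw terms in $D$, ignoring annotations. Use Scott's encodings for $\nat$ and $\bool$, with
  a fixed point combinator for $\rec$. Interpret $\J(e;t)$ as $t$, and interpret $\refl$, $\absurd(e)$
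  and all type formers as $\emptyset$. By induction on derivations, convertible terms have equal
  values in all environments. Two distinct variables do not.

  The relation ``$b$ belongs to the value of $t$ in the environment
  ${\downarrow} X_1,\dots,{\downarrow} X_n$'' is generated by finitary rules, so it is $\Sigma^0_1$ in
  $b$, $t$ and $\vec X$. By continuity it determines the values in all environments. Hence all
  the sets and inductions we used are arithmetical. The proof thus goes through in
  $\mathrm{ACA}_0$, which is conservative over PA.
\end{proof}

A theory is \emph{idempotent} if it proves $f(x,\dots,x) = x$ for each of its operations. For these
theories our two criteria are exhaustive. We rely on two results of universal algebra. By Valeriote
and Willard~\cite{VW14}, an idempotent variety that is not interpretable in the variety of
distributive lattices is congruence $n$-permutable for some $n$. By Hagemann and
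Mitschke~\cite{HM73}, a variety is congruence $(k+1)$-permutable exactly when it has terms satisfying
the identities of \cref{def:permutable}.

\begin{theorem}[Dichotomy]
  \label{thm:dichotomy}
  Let $E$ be a finite idempotent algebraic theory, and let $N_E$ be the sentence ``$\srt$ is
  non-trivial in $\MLTT[E]$''. If $E$ is monotone, then PA and $\MLTT[E]$ both prove $N_E$. Otherwise,
  PRA proves that $N_E$ implies the logical consistency of $\MLTT[E]$, and $\MLTT[E]$ does not
  prove $N_E$.
\end{theorem}

\begin{proof}
  If $E$ is monotone, PA proves $N_E$ by \cref{prop:monotone}. This sentence is $\Pi^0_1$, so HA
  proves it too, and hence so does $\MLTT[E]$.

  Otherwise, $E$ is not interpretable in distributive lattices, since an interpretation would make
  the two-element lattice a monotone model. By the two results above, $\srt$ is permutable and
  \cref{thm:main} applies. The theory $\MLTT[E]$ is consistent, as we can interpret $\srt$ by a
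  singleton in the set-theoretic model. So it cannot prove $N_E$, by Gödel's theorem.
\end{proof}

\subsection{Simple types}

Neither dependent types nor undecidability are needed for the phenomenon. Let $\mathrm{T}_m$ be the
simply typed calculus of simple terms over a sort $\srt$ with a single operation $m$. Its conversion
is the congruence generated by the computation rules, $\eta$ for functions and pairs, and
$m\,x\,y\,y \equiv x$ and $m\,x\,x\,y \equiv y$. This is Gödel's system T with a Mal'cev operation,
without any induction rule and without propositional connectives.

Conversion in $\mathrm{T}_m$ is decidable by rewriting. Its rules, oriented as contractions, are
locally confluent, the only new critical pair coming from $m\,x\,x\,x$. They terminate by Tait's
method, because $m\,a\,b\,c$ is strongly normalising whenever $a$, $b$ and $c$ are.

\begin{theorem}[System T without induction (PRA)]
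  \label{thm:simple}
  The sort $\srt$ is non-trivial in $\mathrm{T}_m$ if and only if PA is consistent.
\end{theorem}

\begin{proof}
  We run \cref{sec:logic}, up to \cref{prop:induction}, with $M := \srt$ and simple types only. Two
  changes are needed. We replace $z : \Empty$ by $z : \srt$, which again makes all types inhabited.
  We also delete the identity proof from $\Pos$ and the transport from $\obs$, since $C(x)$ no longer
  depends on $x$.

  Interpret equality of numbers $a$ and $b$ as $\forall Q : \nat \to \srt.\,[Q\,a = Q\,b]$. This is an
  equivalence relation that contains conversion and is respected by every definable function. So it
  validates the equality axioms and the recursion equations of $+$ and $\times$. Using the
  predecessor, it validates injectivity of $\suc$. Taking $Q := \lambda n.\,\rec(n;x;\_.\_.\,y)$ shows
  that equality of $0$ and $\suc a$ entails $\bot$. By \cref{prop:induction}, $\Nat$ is closed under
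  $+$ and $\times$, and induction holds once quantifiers are relativised to $\Nat$. Composing with the
  Gödel--Gentzen negative translation, a proof of $0 = 1$ in PA therefore gives $\top \Vdash \bot$.
  Hence $z,x,y : \srt \vdash x \equiv y$, and we substitute $x$ for $z$.

  Conversely, interpret $\srt$ as $\nat$ and $m\,x\,y\,z$ as $(x+z)-y$ in the hereditarily effective
  operations~\cite{Troelstra73}. This maps each derivation of $t \equiv u$, primitive recursively, to a
  proof in HA that $t$ and $u$ denote extensionally equal operations. So a derivation of
  $x \equiv y : \srt$ gives a proof of $0 = 1$.
\end{proof}

\subsection{Extensions and limits}

\subparagraph{Positive soundness}
Our lower bounds concern no-confusion and negative soundness. They say nothing about positive
soundness, or about injectivity proper, such as deducing $A \equiv A'$ from
$\Pi x : A.B \equiv \Pi x : A'.B'$. Indeed, once $0 \equiv 1$ all terms of the same type are
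convertible, so that every positive answer about them is correct. In~\cite{LB25}, injectivity and
no-confusion of type constructors form a single hypothesis, which is used for positive soundness too.
For the theories of \cref{cor:godel} that hypothesis cannot be proven internally. An unconditional
internal proof of positive soundness has to avoid its no-confusion half.

\subparagraph{Decidability}
We do not prove that conversion is decidable in the dependent extensions, and no result above
assumes it. \Cref{cor:godel} covers incomplete and partial checkers as well. Nor do we claim that
consistency suffices for the negative soundness of a complete checker, which also involves neutrals.

\subparagraph{Richer theories}
If a theory contains one of our extensions $\T$, then its non-triviality implies that of $\T$. So
\cref{thm:main} bounds its strength from below by the consistency of $\T$. Reaching the consistency
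of the larger theory requires extending \cref{lem:fundamental} to its type formers. We expect this
to be direct for a hierarchy of universes. We do not know how to do it for predicative W-types,
because \cref{lem:obs} uses the fact that a successor has a single recursive argument.

\section{Conclusion, related and future work}
\label{sec:conclusion}

Whether a kernel's negative answers can be certified within its own theory depends on the algebraic
laws in its conversion. Two true identities of arithmetic are enough to make this impossible, even
though no-confusion remains valid.

\subparagraph{Meta-theory without normalisation}
Our question comes from Lennon-Bertrand~\cite{LB25}, who isolates negative soundness and stresses the
gap between equational and logical consistency. Domain-theoretic proofs~\cite{CH19,CCF26} exploit this
gap, and Felicissimo, Lennon-Bertrand and Leray~\cite{FLL26} derive negative soundness of typed
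checkers from injectivity and no-confusion of type formers alone. The systems in these works are
compatible with general recursion or type-in-type, and our results do not conflict with theirs. We
show that for the theories of \cref{cor:godel} no other technique can take their place.

\subparagraph{Algebraic laws in $\lambda$-calculi}
Huwig and Poigné~\cite{HP90} show that sums with their $\eta$-law are incompatible with fixed points.
The same result for Mal'cev operations is due to Plotkin and Simpson, and is reported by
Selinger~\cite{Selinger03}, who relates the Hagemann--Mitschke identities to the absence of ordered
models. Breazu-Tannen and Meyer~\cite{BM87,BT88} show that normalising typed calculi are conservative
over algebraic theories. \Cref{thm:main,thm:simple} give lower bounds on the strength of such
conservativity statements, for MLTT and for system T. Chains of contexts as in \eqref{eq:chain} go
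back to Jacopini~\cite{Jacopini75}, and item 4 of \cref{lem:approx} is the argument of~\cite{HM73}.

The closest idea to ours is Lambek's~\cite{Lambek88}, who uses Mal'cev operations to express
uniqueness of iteration as an equation. Okada and Scott~\cite{OS99} study system T extended with such
equations, and show it to be undecidable. We add no uniqueness principle. \Cref{prop:induction} shows
that the Mal'cev identities already provide one, on a definable class of numbers.

\subparagraph{Equational theories without induction}
In bounded arithmetic, Buss and Ignjatović~\cite{BI95} show that $S^1_2$ does not prove the
consistency of an induction-free version of PV that has propositional logic and additional axioms.
Beckmann and Yamagata~\cite{Beckmann02,BY22} show that it does for purely equational versions.
\Cref{prop:monotone,thm:simple} display a similar contrast at higher types, where both sides are
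purely equational. Recovering induction by restricting to a definable cut is a classical
method~\cite{Pudlak85}. Usually the cut depends on the instances of induction one wants. Here a single
cut gives all of them, because proofs of implications are terms that the recursor can iterate.

\subparagraph{Future work}
Beyond idempotent theories, there are laws that are neither monotone nor permutable, and we do not
know whether intermediate strengths occur among them. It would also be useful to know whether
consistency is the \emph{only} assumption needed to certify negative soundness of a complete checker
for the theories of \cref{thm:equiv}. If so, a certified kernel for them could assume consistency in
place of normalisation, and by our results it could not assume less.

\appendix

\section{Explicit decoding}
\label{app:tarski}

Coquand and Sterbac~\cite{CS26} compare Russell and Tarski universes using injectivity and
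no-confusion, which we cannot assume here. We only need one direction for a single universe, and for
this a direct argument suffices.

\subparagraph{The system}
The types of $\TEl$ are
\[ A, B ::= \univ \mid \El(t) \mid \Pi x : A.B \mid \Sigma x : A.B \mid \Id(A,t,u) \mid K,
   \qquad K ::= \nat \mid \bool \mid \Empty \mid \srt. \]
Its terms are those of $\T$, with types as annotations, and with the type formers replaced by codes.
The codes, the premises under which they have type $\univ$, and their decodings are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l@{\qquad}l}
  \text{Code} & \text{Premises} & \text{Decoding} \\
  \hline
  \hat K & & K \\
  \hat\Pi(a,x.b) & a : \univ \quad\text{and}\quad x : \El(a) \vdash b : \univ
    & \Pi x : \El(a).\,\El(b) \\
  \hat\Sigma(a,x.b) & a : \univ \quad\text{and}\quad x : \El(a) \vdash b : \univ
    & \Sigma x : \El(a).\,\El(b) \\
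  \widehat{\Id}(a,t,u) & a : \univ \quad\text{and}\quad t, u : \El(a) & \Id(\El(a),t,u)
\end{array}
\]
If $\univ$ is impredicative, the first argument of $\hat\Pi$ is instead a well-formed type $A$, which
replaces $\El(a)$ in that row. Under the premises shown, $\El$ of a code is convertible to its
decoding. Codes and $\El$ have congruence rules, and all rules not concerning the universe are those
of $\T$. To make the translation total, we add a code $\hat\univ$ with decoding $\univ$, which has no
typing or conversion rule.

\begin{proof}[Proof of \cref{lem:tarski}]
  We read a raw expression of $\T$ either as a type, by $\ty$, or as a term, by $\tm$. The map $\ty$
  keeps a head type former, and otherwise $\ty(t) := \El(\tm(t))$. The map $\tm$ replaces a head type
  former by its code, and keeps any other head. In both cases each immediate subexpression is
  translated by $\ty$ or $\tm$, according to the class expected at its position. Contexts are
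  translated by $\ty$.

  Write $\leadsto$ for the replacement, anywhere in an expression, of $\El$ of a code by its
  decoding. Inductions on raw expressions give
  \begin{equation}
  \begin{gathered}
    \El(\tm(A)) \leadsto^* \ty(A) \\
    \ty(A)[\tm(\vec u)] \leadsto^* \ty(A[\vec u]) \qquad\qquad
    \tm(t)[\tm(\vec u)] \leadsto^* \tm(t[\vec u]).
  \end{gathered}
  \label{eq:decode}
  \end{equation}
  In the second statement, the case of a substituted variable is the first statement.

  Next, $\leadsto$ is included in conversion on well-formed expressions: if $\Gamma \vdash A$ and
  $A \leadsto A'$ then $\Gamma \vdash A \equiv A'$, and if $\Gamma \vdash t : A$ and $t \leadsto t'$
  then $\Gamma \vdash t \equiv t' : A$. We show this by induction on the typing derivation. For a step
  inside a subexpression, use the induction hypothesis for the corresponding premise, and congruence.
  For a step at the root, we have $A = \El(c)$ with $\Gamma \vdash c : \univ$. Removing the final uses
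  of the conversion rule from the latter derivation exposes the premises in the table above, and so
  the decoding equation applies.

  Finally, we translate derivations of $\T$ by induction. The translation of an instance of a rule
  differs from an instance of the corresponding rule of $\TEl$ in only two ways. It may have
  $\ty(A)$ where the latter has $\El(\tm(A))$, and it may have the translation of a substitution
  instance where the latter has a substitution instance of the translation. In both situations, the
  expression required by $\TEl$ is well-formed, by the induction hypotheses for the well-formedness
  premises and by substitution. By \eqref{eq:decode} and the previous paragraph, it is convertible to
  the translated expression. We can therefore adjust the premises and the conclusion using the
  conversion rule, context conversion, transitivity and validity.
\end{proof}

\end{document}
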